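# The Minimal Width of Neural Simulators of Probabilistic Finite Automata: An Exact Formula and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic finite automaton (PFA) with $n$ states is simulated exactly by a feedforward network that passes $n$ numbers from each input symbol to the next. We determine how far nonlinear layers can reduce this width when precision is unlimited. For positive invertible transition matrices, the answer is the dimension $\kappa$ of the smallest algebraic set containing the limiting belief states. No network built from products, thresholds, ReLU, sigmoid, softmax or other o-minimal gates simulates the automaton with width below $\kappa$, and no such architecture of bounded size approximates it arbitrarily well. A polynomial network attains width $\kappa$ whenever the initial belief lies in that algebraic set. For almost every PFA the minimal width is exactly $n-1$, even when the beliefs form a fractal of dimension close to zero. With arithmetic and threshold gates, the optimal layer size for error $\varepsilon$ on strings of length at most $L$ is $\Theta(\min\{L,\log(1/\varepsilon)\})$ at every width from $1$ to $\kappa-1$. The proofs rest on a non-concentration theorem for self-affine measures.

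## 1 Introduction

Automata are measured by their number of states, and neural sequence models by the number of real values they carry between symbols. Dhayalkar (2025) connects the two measures by unrolling an $n$-state PFA into a feedforward network of width $n$, with one stochastic matrix per symbol. That paper also suggests that PFA states admit logarithmic compression (its Section 2.6). We ask how small the width can be if every layer may be an arbitrary nonlinear network.

There are reasons to expect large savings. One real number can store the whole input, so counting bits gives no lower bound. The belief states of a rapidly mixing PFA form a fractal of tiny dimension, which a generic linear map sends injectively into a line. Finally, some $n$-state PFAs do have width-one simulators that use multiplication, although their affine simulators need width $n-1$.

We show that the width is governed by the polynomial equations that the beliefs satisfy. Products exploit these equations fully, and further standard activations gain nothing. Almost every PFA satisfies no equation except that probabilities sum to one. For such automata, the construction of Dhayalkar (2025) can therefore be improved by exactly one coordinate.

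Our results concern PFAs with positive invertible matrices.

- **Minimal width.** It equals an algebraic invariant $\kappa$, under a condition on the initial distribution that is needed only for the upper bound (Theorem 5.1). The lower bound allows arbitrary real weights that vary with position.
- **Typical automata.** Almost every $n$-state PFA has minimal width $n-1$ (Corollary 5.3). Section 6.1 gives explicit examples over two letters.
- **Approximation.** Below width $\kappa$, we find the optimal layer size up to a constant factor for arithmetic and threshold gates. We find it up to a logarithmic factor for gated sigmoid networks with exponentially bounded weights and values (Theorem 5.2).
- **Non-concentration.** The belief distribution gives mass $O(\delta^\alpha)$ to the $\delta$-neighborhood of any lower-dimensional definable set, with $\alpha>0$ independent of the set (Theorem 4.6).
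- **Sharpness.** The lower bound extends to all smooth networks with bounded states. It fails if boundedness is dropped, or if the order of smoothness is fixed in advance (Proposition 6.1).

## 2 Related Work

### 2.1 Neural Simulation of Automata

Siegelmann and Sontag (1995) showed that a few unbounded-precision neurons can hold unbounded memory. Svete et al. (2024) and Dhayalkar (2025) simulate probabilistic automata with width linear in the number of states. Svete and Cotterell (2023) prove width lower bounds for networks with binary hidden states, and Zubić et al. (2026) do so for affine finite-precision models. Our lower bounds require neither a finite state space nor affine updates.

### 2.2 Lower Bounds with Real Weights

Krishnan and Mossel (2026) prove depth–width trade-offs for ReLU networks that compute real-valued functions exactly on the Boolean cube. Huang, Pang and Ye (2026) prove width separations for ReLU recurrences that receive a real input once. Both use piecewise linearity.

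### 2.3 Realization Theory

The least dimension of a linear simulator is the Hankel rank (Carlyle and Paz, 1971; Fliess, 1974). With an added finite control, it is the dimension of the linear hull (Bell and Smertnig, 2021; Benalioua, Lhote and Reynier, 2024).

The closest precedent is Sontag's (1979) theory of polynomial systems, in which the minimal state space is an algebraic variety. For *exact* simulation with *algebraic* gates, our lower bound reduces to a dimension count of that kind. Such a count does not handle sigmoids or exponentials, since the single curve $t\mapsto(2^{-t},3^{-t},5^{-t},\dots)$ satisfies no polynomial equation. It also gives no rate of approximation.

### 2.4 Geometry of Belief States

The distribution of beliefs was introduced by Blackwell (1957). Its fractal dimension has been proposed as a measure of predictive memory (Jurgens and Crutchfield, 2021), and belief fractals have been observed inside trained networks (Shai et al., 2024). A compact set of box dimension $b$ embeds linearly in any dimension above $2b$ (Sauer, Yorke and Casdagli, 1991).

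Feng and Käenmäki (2018) characterize the analytic curves that contain nontrivial self-affine sets, and show that compact algebraic surfaces contain none. For self-similar measures, non-concentration is known near hyperplanes (Kleinbock, Lindenstrauss and Weiss, 2004) and near varieties of bounded degree (Bénard, He and Zhang, 2025).

### 2.5 Summary

To our knowledge, earlier width formulas for automata cover linear or algebraic updates only. We treat transcendental activations, approximation and finite horizons. We borrow the auxiliary polynomial of Bombieri and Pila (1989), and the control of derivatives through their signs from Yomdin–Gromov parametrization (see Pila and Wilkie, 2006).

## 3 Preliminaries and Formal Definitions

Distances use the maximum norm, and $X^\delta$ is the open $\delta$-neighborhood of $X$. Logarithms in bounds are binary.

**Definition 3.1 (Nondegenerate PFA).** A PFA $\mathcal A$ has $n\ge2$ states, an alphabet $\Sigma$ of size $k\ge2$, row-stochastic matrices $T^a$ for $a\in\Sigma$, an initial distribution $\pi_0$, and a set $F$ of accepting states. It accepts $u=u_1\cdots u_t$ with probability
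$$P_{\mathcal A}(u)=\pi_0T^u\mathbf 1_F,\qquad T^u=T^{u_1}\cdots T^{u_t}.$$
It is *nondegenerate* if every $T^a$ is invertible and has positive entries.

Softmax matrices are always positive and almost always invertible. We omit empty transitions, since a stochastic closure matrix can be multiplied into $\pi_0$ and the $T^a$. From now on $\mathcal A$ is nondegenerate, and $\theta\in(0,1)$ is the largest total variation distance between two rows of the same $T^a$. Each letter contracts total variation distance by the factor $\theta$.

**Definition 3.2 (Belief Coordinates).** Choose strings $v_1,\dots,v_m$ such that $\mathbf 1,T^{v_1}\mathbf 1_F,\dots,T^{v_m}\mathbf 1_F$ is a basis of
$$\mathcal W=\operatorname{span}\big(\{\mathbf 1\}\cup\{T^v\mathbf 1_F:v\in\Sigma^*\}\big).$$
We take $|v_i|<n$, which is possible because the span over strings of length at most $t$ grows strictly until it stabilizes. On the hyperplane $H$ of row vectors with sum one, put
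$$y(s)=(sT^{v_i}\mathbf 1_F)_{i\le m}.$$
The *belief* after $u$ is $y_u=y(\pi_0T^u)=(P_{\mathcal A}(uv_i))_{i\le m}$.

The map $y:H\to\mathbb R^m$ is onto and $T^a\mathcal W=\mathcal W$. Hence there are invertible affine maps $\Phi_u$ with $y(sT^u)=\Phi_u(y(s))$, and $\Phi_{wu}=\Phi_u\circ\Phi_w$. If $\Omega\subseteq[0,1]^m$ is the image of the probability simplex, then $\Phi_u(\Omega)\subseteq\Omega$ and $\operatorname{diam}\Phi_u(\Omega)\le\theta^{|u|}$.

**Definition 3.3 (Belief Set and Measure).** For each infinite sequence of letters, the points $\Phi_{a_1}\circ\cdots\circ\Phi_{a_t}(z)$ converge to a limit independent of $z\in\Omega$. The *belief set* $K$ is the compact set of all these limits. The *belief measure* $\mu$ is the law of the limit for independent uniform letters. The sets $K_u=\Phi_u(K)$ are *cylinders*. For every $t$,
$$K=\bigcup_{|u|=t}K_u,\qquad \mu=k^{-t}\sum_{|u|=t}(\Phi_u)_*\mu. \tag{1}$$

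**Definition 3.4 (Belief Dimension).** The *belief variety* $V$ is the smallest real algebraic set containing $K$. The *belief dimension* is $\kappa=\dim V\le n-1$.

Equivalently, $\kappa$ is the largest number of coordinates that satisfy no nonzero polynomial equation on $K$ (Cox, Little and O'Shea, 2015, Chapter 9). We number the coordinates so that $y_1,\dots,y_\kappa$ have this property. We write $\mu_j$ for the law of $(y_1,\dots,y_j)$ under $\mu$.

**Definition 3.5 (Networks, Width and Size).** A network of *width* $d$ has an initial state $h_0\in\mathbb R^d$. On input $u$ it computes
$$h_t=U_{t,u_t}(h_{t-1})\in\mathbb R^d$$
and outputs $R_{|u|}(h_{|u|})\in\mathbb R$. It has *size* $S$ if each update $U_{t,a}$ and each readout $R_t$ is a circuit with at most $S$ nonlinear gates and any number of affine gates. Weights are arbitrary reals, and every operation must be defined on the values that occur. The network is *shared* if its maps do not depend on $t$. It *simulates* $\mathcal A$ if it outputs $P_{\mathcal A}(u)$ for all $u$.

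Width counts only the numbers passed between symbols. The network of Dhayalkar (2025) is shared and has width $n$ and size $0$.

**Definition 3.6 (Algebraic and Tame Gates).** The *algebraic gates* are multiplication, division and the threshold $\mathbf 1[z>0]$. A finite gate set is *tame* if all its gates are definable in one o-minimal expansion of the real field. This is a structure in which every first-order definable subset of $\mathbb R$ is a finite union of points and intervals.

The algebraic gates together with $\exp$, $\ln$, $\arctan$ and $\operatorname{erf}$ are tame (Wilkie, 1996; Speissegger, 1999). They express ReLU, sigmoid, tanh, GELU, softmax and layer normalization.

**Remark 3.7 (Standard Tools).** We use three published facts.

1. In an o-minimal expansion of the real field, definable maps do not increase dimension. For every $q$, finitely many definable sets admit a compatible decomposition into finitely many $C^q$ cells. Each cell is a graph or a band over a cell of a decomposition of the preceding coordinates. The nonempty fibers of a cell over its initial coordinates are either all open or all of lower dimension (van den Dries, 1998; van den Dries and Miller, 1996).
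2. Outside a proper algebraic subset, a nonempty real algebraic set is locally an analytic submanifold (Bochnak, Coste and Roy, 1998, Section 3.3).
3. If a function on a compact subset of $\mathbb R$ satisfies $|f(x)-f(x')|\le C|x-x'|^s$ with $s>q$, then it extends to a $C^q$ function on $\mathbb R$. This is the theorem of Whitney (1934) with all prescribed derivatives zero.

## 4 Theoretical Framework

We first describe the belief variety. We then show that lower-dimensional sets capture little of the belief measure. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\mathcal A$.

### 4.1 The Belief Variety

**Proposition 4.1 (Polynomial Graph Structure).** In suitable affine coordinates, $V$ is the graph of a polynomial map $\mathbb R^\kappa\to\mathbb R^{m-\kappa}$.

*Proof.* See Appendix A.1.

Explanation: A network can store $\kappa$ coordinates and recompute the others with products. This fails for general varieties. It holds here because $V$ has a contracting symmetry whose fixed point is a smooth point.

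Relation to Prior Work: The last step of the proof is the resonance argument of Poincaré–Dulac normal forms. The case of curves is closely related to Feng and Käenmäki (2018).

**Proposition 4.2 (Generic Belief Dimension).** Fix $n,k\ge2$ and a nonempty proper set $F$ of states. For Lebesgue-almost every choice of stochastic matrices, the PFA is nondegenerate, $\kappa=m=n-1$, and $V=\mathbb R^m$.

*Proof.* See Appendix A.2.

### 4.2 Non-Concentration of Beliefs

Write $\|f\|_K=\max_K|f|$.

**Lemma 4.3 (Polynomials on Cylinders).** There is $\Lambda\ge2$ such that for every $D\ge1$ there are $c_D>0$ and $\ell\ge1$ with the following property. For every polynomial $f$ of degree at most $D$ and every string $u$, some $w\in\Sigma^\ell$ satisfies
$$|f|\ge c_D\Lambda^{-D|u|}\|f\|_K\quad\text{throughout }K_{wu}.$$

*Proof.* See Appendix A.3.

**Lemma 4.4 (Mass Near a Smooth Graph).** There are an integer $r\ge1$ and $\beta>0$, depending only on $\mathcal A$, with the following property. Let $1\le j\le\kappa$ and let $J\subset\mathbb R^{j-1}$ be a closed cube. Let $\varphi$ be $C^r$ near $J$, with all derivatives of orders $0,\dots,r$ bounded on $J$ by $M\ge1$. Then for all $\delta>0$,
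$$\mu\{y:\ y_{<j}\in J,\ |y_j-\varphi(y_{<j})|\le\delta\}\le CM^C\delta^\beta .$$

*Proof.* See Appendix A.4.

Explanation: A polynomial of degree $D$ in $j$ variables has about $D^j$ coefficients. Vanishing to order $r$ along a hypersurface imposes only about $r^{j-1}$ conditions. We can therefore take $r$ much larger than $D$, which makes the polynomial smaller near the graph than Lemma 4.3 allows on a whole cylinder. The graph thus misses a fixed fraction of the subcylinders at every scale.

Fix this $r$. A set $X\subseteq\mathbb R^j$ has *$N$ sheets away from* $Y\subseteq\mathbb R^{j-1}$ if the following holds over every open cube $J$ disjoint from $Y$. The set $X\cap(J\times\mathbb R)$ is covered by the graphs of at most $N$ functions $\varphi\in C^{r+1}(J)$, where $|\varphi|\le3$ and every partial derivative of order $1,\dots,r+1$ has constant sign, possibly zero.

**Lemma 4.5 (Sheet Decomposition).**

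1. Let $(X_p)$ be a definable family of subsets of $[-1,2]^j$ of dimension less than $j$. There are $N$ and a definable family $(Y_p)$ of dimension less than $j-1$ such that each $X_p$ has $N$ sheets away from $Y_p$.
2. Let $X\subseteq[-1,2]^j$ lie in the zero set of a nonzero polynomial of degree at most $D$. Then $X$ has $D$ sheets away from the zero set of a nonzero polynomial of degree at most $CD^2$.

For $j=1$ the exceptional sets are empty.

*Proof.* See Appendix A.5.

**Theorem 4.6 (Non-Concentration).** There is $\alpha>0$, depending only on $\mathcal A$, such that the following hold for all $\delta>0$.

1. For every definable family $\mathcal X$ of subsets of $\mathbb R^\kappa$ of dimension less than $\kappa$, there is $C_{\mathcal X}$, independent of $\delta$, with
$$\mu_\kappa(X^\delta)\le C_{\mathcal X}\,\delta^\alpha\qquad\text{for all }X\in\mathcal X.$$
2. If $X\subset\mathbb R^\kappa$ lies in the zero set of a nonzero polynomial of degree at most $D$, where $D\ge1$, then
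$$\mu_\kappa(X^\delta)\le CD^C\delta^\alpha .$$

*Proof.* See Appendix A.6.

Explanation: Cylinders may overlap, and the fractal dimension of $K$ may be arbitrarily small. The polynomial dependence on $D$ gives the tight size bound below. The independence of $\alpha$ from $\mathcal X$ lets us treat smooth activations that are not tame.

Relation to Prior Work: The estimates cited in Section 2.4 concern similarities. Magnifying by a similarity flattens a smooth surface, whereas magnifying by a general affine map can increase its curvature. Lemma 4.4 replaces the flattening step.

## 5 The Minimal Width of PFA Simulators

**Central result.** The belief dimension is the optimal width.

**Theorem 5.1 (Minimal Width).** Let $\mathcal A$ be a nondegenerate PFA with belief dimension $\kappa$.

1. **(Upper bound.)** If $y(\pi_0)\in V$, then a shared network of width $\kappa$ with only affine and product gates simulates $\mathcal A$.
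2. **(Tame networks.)** For every tame gate set and every $S$, there are $\varepsilon_0>0$ and $L_0$ with the following property. For every network of size $S$ and width $d<\kappa$, and every $L\ge L_0$, there is a length in $[L-n,L]$ at which the error exceeds $\varepsilon_0$ on at least a fraction $1/(2nk^n)$ of the strings.
3. **(Smooth networks.)** There is $q$, depending only on $\mathcal A$, such that no shared network of width $d<\kappa$ with $C^q$ maps on $\mathbb R^d$ and a bounded set of reachable states simulates $\mathcal A$.

*Proof.* See Appendix A.7.

Explanation: A simulator can be run from its current state on the suffixes $v_1,\dots,v_\kappa$. This recovers $\kappa$ belief coordinates from $d$ numbers by a circuit of bounded size. If $d<\kappa$, the image of that circuit is too small for Theorem 4.6. The condition in part 1 holds whenever $V=\mathbb R^m$, and whenever $\pi_0$ is stationary for some letter.

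**Theorem 5.2 (Cost of a Missing Coordinate).** Let $1\le d<\kappa$, $L\ge1$ and $0\le\varepsilon\le1/2$. Put $\lambda=\min\{L,\log(1/\varepsilon)\}$. Consider networks of width $d$ with error at most $\varepsilon$ on every string of length at most $L$.

1. With algebraic gates, the least possible size $S$ satisfies
$$c\lambda\le 1+S\le C\lambda .$$
2. Suppose the gates are products, ReLU and sigmoid. Merge consecutive affine gates within each circuit, and suppose that all weights and all values computed on these strings are at most $B$ in absolute value, where $B\ge2$. Then
$$1+S\ge \frac{c\lambda}{\log(\lambda+\log B)} .$$
Size $O(\lambda)$ is attainable with $B=2^{O(\lambda)}$.

*Proof.* See Appendix A.8.

Explanation: Up to constants depending on the automaton, removing one coordinate costs as much as removing all but one. Part 2 covers Elman networks, GRUs and LSTMs, with all recurrent variables counted in the width.

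**Corollary 5.3 (Almost Every PFA).** Fix $n,k\ge2$ and a nonempty proper $F$. For almost every choice of transition matrices and every $\pi_0$, the least width of a simulator of finite size over any tame gate set is $n-1$.

*Proof.* Proposition 4.2 and Theorem 5.1(2) give the lower bound. Dropping the last entry of the state distribution gives an affine simulator of width $n-1$. ∎

Relation to Prior Work: The corollary applies almost surely to matrices with independent Dirichlet rows, as sampled by Dhayalkar (2025). It also limits extensions of that paper's Proposition 5.1, which asserts that training can make the empirical error arbitrarily small. For each fixed tame architecture of width at most $n-2$, there is a finite dataset labeled by $\mathcal A$ on which the error is bounded away from zero over all choices of weights.

## 6 Examples

### 6.1 Full Width for a Very Thin Belief Set

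Choose primes $3n<p_1<\dots<p_{n-1}$. Let $\Sigma=\{0,1\}$ and $F=\{1,\dots,n-1\}$. Let the letter $a$ act on distributions by
$$s_i\longmapsto\frac{s_i+1+a}{p_i}\qquad(1\le i\le n-1), \tag{2}$$
with the remaining mass placed on state $n$. These invertible affine maps send the simplex into its interior, so they define a nondegenerate PFA. Appendix A.2 shows that $\kappa=n-1$.

Here $\theta=1/p_1$, so $K$ is covered by $2^t$ sets of diameter at most $p_1^{-t}$. Its box dimension is at most $1/\log p_1$, which can be made arbitrarily small.

### 6.2 Compression by Products

Consider a two-state PFA in which the probability $x$ of the first state becomes $(x+1+a)/4$ on letter $a\in\{0,1\}$. Start at $x=1/3$. Run $n-1$ independent copies, record how many are in the first state, and accept if all are.

This is an $n$-state PFA with positive matrices. The matrices are invertible, because their images contain infinitely many binomial distributions and these span $\mathbb R^n$. The beliefs lie on a polynomial curve, so $\kappa=1$. A width-one network stores $x$ and outputs $x^{n-1}$.

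Distinct suffixes of length $t$ give the functions $(4^{-t}x+b)^{n-1}$ with distinct constants $b$. Any $n$ of these are linearly independent, and $x$ takes infinitely many values. The Hankel rank is therefore $n$, so shared affine networks need width $n-1$.

### 6.3 The Hypotheses on the Network Are Needed

**Proposition 6.1 (Width-One Simulators).**

1. If $\theta<(2k+2)^{-q}$, then $\mathcal A$ has a shared simulator of width one with affine updates, states in $[0,1]$ and a $C^q$ readout.
2. Every PFA has a shared simulator of width one with affine updates, unbounded states and a real-analytic readout.

*Proof.* See Appendix A.9.

Explanation: Take (2) with $p_1>6^q$. One coordinate then suffices with a $C^q$ readout. Tame networks, and $C^\infty$ networks with bounded states, need $n-1$.

## 7 Conclusion

Polynomial identities among beliefs are the only source of width savings that standard networks can exploit on a nondegenerate PFA. Almost every automaton has none beyond normalization, so its matrix-product simulator is optimal up to one coordinate. Narrower networks can approximate the automaton only by using larger layers, and for algebraic gates the required size is $\Theta(\min\{L,\log(1/\varepsilon)\})$.

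## 8 Limitations

The constants depend on the automaton, and we do not estimate their growth in $n$. For transcendental gates with unbounded weights, we prove a positive error floor but no rate in $S$. We do not determine the minimal width for singular matrices, for matrices with zero entries, or when $y(\pi_0)\notin V$. In the last case the lower bounds still hold. The results concern acceptance probabilities, and a thresholded language can be easier to recognize.

## 9 Broader Impact

This work is theoretical. It suggests caution in choosing a model's hidden dimension from the fractal dimension of the states it must represent.

## A Appendix

Let $I_D$ be the space of polynomials of degree at most $D$ that vanish on $K$. Since $\Phi_u(K)\subseteq K$, composition with $\Phi_u$ maps $I_D$ injectively into itself, and hence onto itself. Therefore
$$f\in I_D\implies f\circ\Phi_u^{\pm1}\in I_D,\qquad\text{and}\qquad\Phi_u(V)=V. \tag{3}$$

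### A.1 Proof of Proposition 4.1: Polynomial Graph Structure

**A smooth fixed point.** Let $Z\subsetneq V$ be the exceptional algebraic set of Remark 3.7(2). By minimality of $V$, some point of $K$ lies outside $Z$. So does a sufficiently small cylinder $K_u$ containing that point. Applying $\Phi_u^{-1}$ and (3), we see that $V$ is an analytic submanifold near every point of $K$.

Fix a letter $a$ and move the fixed point of $\Phi_a$, which lies in $K$, to the origin. Then $\Phi_a$ is an invertible linear map. Its spectral radius is below one, because $\Omega$ has interior and its iterated images shrink to a point.

**Passing to the semisimple part.** Let $A$ be the semisimple part of $\Phi_a$. It is a real matrix with the same eigenvalues. On polynomials of degree at most $D$, composition with $A$ is the semisimple part of composition with $\Phi_a$, and hence is a polynomial in that operator. It therefore preserves each $I_D$, so $AV=V$.

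**The graph.** The tangent space $E$ of $V$ at $0$ is $A$-invariant and has an $A$-invariant complement $E'$. Near $0$, the set $V$ is the graph of an analytic map $\psi$ from $E$ to $E'$, and $\psi(Az)=A\psi(z)$. The homogeneous Taylor term $\psi_i$ of degree $i$ thus satisfies
$$\psi_i(z)=A^{-t}\psi_i(A^tz)\qquad(t\ge0).$$
For all sufficiently large $i$, the right side tends to zero as $t\to\infty$. Hence $\psi$ is a polynomial.

The full graph of $\psi$ and the set $V$ are both invariant under $A^{\pm1}$, and they agree near $0$. Every point is carried near $0$ by a power of $A$, so they are equal. In particular $\dim E=\kappa$. ∎

### A.2 Proof of Proposition 4.2: Generic Belief Dimension

Positivity and invertibility hold almost everywhere. Fix distinct letters $a,b$ with stationary distributions $s_a,s_b$. Let $H_0$ be the space of row vectors with sum zero, and let $\omega_1,\dots,\omega_{n-1}$ be the eigenvalues of $T^a$ on $H_0$. Consider three conditions.

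- (i) The vectors $\mathbf 1$ and $(T^a)^i\mathbf 1_F$, for $0\le i\le n-2$, are linearly independent.
- (ii) The monomials $\omega^\nu$, for $\nu\in\mathbb N^{n-1}$, are distinct.
- (iii) The vectors $(s_b-s_a)(T^a)^i$, for $0\le i\le n-2$, span $H_0$.

**The conditions suffice.** By (i), $m=n-1$ and $y$ identifies $H$ with $\mathbb R^m$. The set $K$ contains $y(s_b(T^a)^t)$ for every $t\ge0$. By (ii) the eigenvalues are distinct. In complex eigencoordinates centered at $s_a$, these points are $(z_i\omega_i^t)_i$, and all $z_i$ are nonzero by (iii). A polynomial with coefficients $f_\nu$ in these coordinates takes the values
$$\sum_\nu f_\nu z^\nu(\omega^\nu)^t .$$
By (ii) and the Vandermonde determinant, these values vanish for all $t$ only if every $f_\nu$ is zero. Thus $V=\mathbb R^m$.

**Example (2) satisfies them.** Its eigenvalues are $1/p_i$, which gives (ii). The acceptance functional $\sum_{i<n}s_i$ has a nonzero coefficient on every eigencoordinate. The stationary coordinates $(1+a)/(p_i-1)$ differ between the two letters for every $i$. Vandermonde determinants now give (i) and (iii).

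**They hold almost everywhere.** Work in the affine space of matrix tuples with row sums one, that is, tuples of affine self-maps of $H$. Conditions (i) and (iii) say that certain rational functions of the entries do not vanish. For $\nu\ne\nu'$, the product of $\omega^\nu-\omega^{\nu'}$ over all orderings of the eigenvalues is symmetric in them, and so is a polynomial in the entries. Condition (ii) says that these countably many polynomials do not vanish.

None of these functions is identically zero. To see this, conjugate (2) by an affine bijection of $H$ that carries its acceptance functional to the nonconstant function $s\mapsto s\mathbf 1_F$. The resulting witness need not be stochastic. The conditions therefore fail only on a null set. ∎

### A.3 Proof of Lemma 4.3: Polynomials on Cylinders

Choose $\Lambda\ge2$ with $\max\{1,|\Phi_a^{-1}(z)|\}\le\Lambda\max\{1,|z|\}$ for all $a$ and $z$. Let $g=f\circ\Phi_u$.

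The function $\|\cdot\|_K$ is a norm on the finite-dimensional space of polynomials of degree at most $D$ modulo $I_D$. Hence there is $\tilde g$ with $\tilde g-g\in I_D$ whose coefficients have absolute sum at most $C_D\|g\|_K$. Here $C_D$ does not depend on $f$ or $u$. By (3), $f=\tilde g\circ\Phi_u^{-1}$ on $K$. Therefore
$$\|f\|_K\le C_D\Lambda^{D|u|}\|g\|_K .$$

On $[0,1]^m$, the polynomial $\tilde g$ has Lipschitz constant at most $DC_D\|g\|_K$. Choose $\ell\ge1$ with $DC_D\theta^\ell\le1/2$. Choose $w\in\Sigma^\ell$ such that $K_w$ contains a maximizer of $|g|$ on $K$. Then $|g|\ge\|g\|_K/2$ on $K_w$. Since $K_{wu}=\Phi_u(K_w)$, the lemma holds with $c_D=1/(2C_D)$. ∎

### A.4 Proof of Lemma 4.4: Mass Near a Smooth Graph

**Parameters.** Choose an integer $b\ge1$ with $\theta^b\le1/(2\Lambda)$, then an integer $D>\kappa!\,b^\kappa$, and put $r=bD$. Then
$$\theta^r\le\tfrac12\Lambda^{-D},\qquad \binom{D+j}{j}\ge\frac{D^j}{j!}>r^{j-1}\quad(1\le j\le\kappa). \tag{4}$$
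Take $c_D$ and $\ell$ from Lemma 4.3. We may assume $\delta\le1$. Let $G$ be the intersection of $K$ with the set in the statement.

**An auxiliary polynomial.** Suppose $|u|=t$ and $K_u$ contains a point $y^0\in G$. We seek a polynomial $f(y_1,\dots,y_j)$ of degree at most $D$ such that all derivatives of order less than $r$ of
$$z\longmapsto f(z,\varphi(z))$$
vanish at $y^0_{<j}$. These are at most $r^{j-1}$ homogeneous linear conditions, so (4) gives a nonzero solution.

The first $\kappa$ coordinates satisfy no polynomial equation on $K$. We may therefore normalize $\|f\|_K=1$. By equivalence of norms, the coefficients of $f$ are then at most $C$ in absolute value.

On the convex set $J\cap[0,1]^{j-1}$, the derivatives of order $r$ of $f(z,\varphi(z))$ are at most $CM^D$. Since $\operatorname{diam}K_u\le\theta^t$, Taylor's theorem shows that every $y\in K_u\cap G$ satisfies
$$|f(y)|\le |f(y_{<j},\varphi(y_{<j}))|+C\delta\le CM^D\theta^{rt}+C\delta .$$
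By (4), the right side is less than $c_D\Lambda^{-Dt}$ whenever $t_0\le t\le t_1$, where
$$t_0=D\log M+C',\qquad t_1=\frac{\log(1/\delta)}{D\log\Lambda}-C'$$
and $C'$ is a large constant. For such $t$, Lemma 4.3 gives $w\in\Sigma^\ell$ with $K_{wu}\cap G=\emptyset$.

**Counting cylinders.** Let $N_t$ be the number of $u\in\Sigma^t$ for which $K_u$ meets $G$. Since $K_{wu}\subseteq K_u$, we have shown that
$$N_{t+\ell}\le(k^\ell-1)N_t\qquad(t_0\le t\le t_1).$$
By (1), $\mu(G)\le k^{-t}N_t$ for every $t$. Iterating gives
$$\mu(G)\le C(1-k^{-\ell})^{(t_1-t_0)/\ell}\le CM^C\delta^\beta$$
for some $\beta>0$. If $t_1<t_0$, the first inequality is trivial. ∎

### A.5 Proof of Lemma 4.5: Sheet Decomposition

Write points as $(z,w)\in\mathbb R^{j-1}\times\mathbb R$.

**Definable families.** Take a $C^{r+1}$ cell decomposition compatible with $\{(p,z,w):(z,w)\in X_p\}$. Call a cell in $(p,z)$-space *full* if its nonempty fibers over $p$ are open.

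Over a full cell, the total set contains no band, since a band would give some $X_p$ dimension $j$. It is therefore a finite union of graphs of definable functions that are $C^{r+1}$ in $z$ and take values in $[-1,2]$. Let $N$ bound the number of these graphs.

Refine the decomposition of $(p,z)$-space so that the $z$-derivatives of these functions, up to order $r+1$, have constant signs on cells. Let $Y_p$ be the union of the fibers of the refined cells that are not full. This is a definable family of dimension less than $j-1$.

An open cube missing $Y_p$ is connected and is covered by disjoint open fibers, so it lies in one of them. The corresponding refined cell lies in a full cell of the original decomposition, whose graphs have the required properties.

**Algebraic sets.** Factor the polynomial into irreducibles over $\mathbb R$. We build a list of nonzero polynomials in $z$. Every factor not involving $w$ goes on the list.

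Let $g$ be a factor involving $w$. Along a branch $w=\varphi(z)$ of simple roots of $g$, implicit differentiation gives
$$\partial^\nu\varphi=\frac{g_\nu(z,\varphi)}{(\partial_wg)(z,\varphi)^{2|\nu|-1}}\qquad(1\le|\nu|\le r+1), \tag{5}$$
where $g_\nu$ is a polynomial of degree at most $C\deg g$. Add to the list the leading coefficient of $g$ in $w$. Also add the resultant $\operatorname{Res}_w(g,f)$ for each
$$f\in\{\partial_wg,\ w-3,\ w+3\}\cup\{g_\nu\}$$
that is not divisible by $g$. These resultants are nonzero by irreducibility and have degree at most $C(\deg g)^2$. The product of the whole list has degree at most $CD^2$. Let $Y$ be its zero set.

Over an open cube missing $Y$, each $g$ has constant degree in $w$ and simple complex roots. Its real roots therefore form at most $\deg g$ analytic branches. Along a branch, each $f$ above vanishes identically if $g$ divides it, and vanishes nowhere otherwise. By (5), the derivatives of the branch have constant signs. A branch that meets $X$ satisfies $|\varphi|<3$ at one point, and hence everywhere. There are at most $D$ branches in total. ∎

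### A.6 Proof of Theorem 4.6: Non-Concentration

We prove both statements for $\mu_j$ and subsets of $\mathbb R^j$ by induction on $j\le\kappa$, with exponents $\alpha_j$ depending only on $\mathcal A$. For $j=0$ the sets are empty, and we take $\alpha_0=1$.

Let $j\ge1$ and $0<\delta\le\eta\le1$. Since $\mu_j$ is supported on $[0,1]^j$, we may replace $X$ by $X\cap[-1,2]^j$. By Lemma 4.5, $X$ has $N$ sheets away from a set $Y$ to which the induction hypothesis applies.

**Derivative bounds.** Let $\varphi$ be a sheet over an open cube of radius $3\eta$. For $|\nu|<r$, the function $g=\partial^\nu\varphi$ is convex or concave along each coordinate line. Hence
$$|\partial_ig(z)|\le 2h^{-1}\sup|g|,$$
where the supremum is over the coordinate segment of half-length $h$ centered at $z$. Apply this $r$ times with $h=\eta/(r+1)$, shrinking the cube each time. On the concentric closed cube of radius $2\eta$, all derivatives of $\varphi$ up to order $r$ are then at most $M=C\eta^{-r}$.

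**Covering.** Cover $[0,1]^{j-1}$ by at most $(2/\eta)^{j-1}$ cubes of side $\eta$. Let $y\in X^\delta\cap[0,1]^j$ with $y_{<j}\notin Y^{4\eta}$, and let $z_0$ be the center of a covering cube containing $y_{<j}$. The open cube of radius $3\eta$ about $z_0$ misses $Y$.

A point $x\in X$ within $\delta$ of $y$ lies on one of the at most $N$ sheets $\varphi$ over this cube. Both $x_{<j}$ and $y_{<j}$ are within $2\eta$ of $z_0$, so
$$|y_j-\varphi(y_{<j})|\le jM\delta .$$
Apply Lemma 4.4 to each such center and sheet, using the closed cube of radius $2\eta$. Summing gives
$$\mu_j(X^\delta)\le\mu_{j-1}(Y^{4\eta})+CN\eta^{-C_1}\delta^\beta, \tag{6}$$
where $C_1\ge1$ depends only on $\mathcal A$.

**Choice of scale.** Put $\eta=\delta^\gamma$ with $\gamma=\min\{1,\beta/(2C_1)\}$. The induction hypothesis and (6) give the exponent
$$\alpha_j=\min\{\gamma\alpha_{j-1},\ \beta/2\}.$$
For a definable family, $N$ is uniform and the sets $Y$ form a definable family, so the constant is uniform. In the algebraic case, $N=D$ and $Y$ has degree at most $CD^2$, so the constant is at most $CD^C$. For $\delta>1$ both claims are trivial. Take $\alpha=\alpha_\kappa$. ∎

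### A.7 Proof of Theorem 5.1: Minimal Width

**Upper bound.** By (3), every $y_u$ lies in $V$. In the coordinates of Proposition 4.1, write $y_u=(z,\psi(z))$ and store $z\in\mathbb R^\kappa$. On letter $a$, compute $\Phi_a(z,\psi(z))$ and keep its first $\kappa$ coordinates. Since $\mathbf 1_F\in\mathcal W$, the value $P_{\mathcal A}(u)$ is an affine function of $y_u$. All these maps are polynomial in $z$.

**From a network to a set.** We return to the belief coordinates. Fix a position $t$. Let $\Psi(h)\in\mathbb R^\kappa$ list the outputs obtained by starting in state $h$ at position $t$ and reading each of $v_1,\dots,v_\kappa$. Let $X$ be the image of $\Psi$ on its domain.

Call $u\in\Sigma^t$ *good* if the network has error at most $\varepsilon$ on all of $uv_1,\dots,uv_\kappa$. For good $u$, the first $\kappa$ coordinates of $y_u$ are within $\varepsilon$ of $X$. If $u$ is uniform and $Z\sim\mu$ is independent of it, then $\Phi_u(Z)\sim\mu$ and $|\Phi_u(Z)-y_u|\le\theta^t$. Therefore
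$$\Pr[u\text{ is good}]\le\mu_\kappa(X^\delta),\qquad\delta=2(\varepsilon+\theta^t). \tag{7}$$

**Tame networks.** Take $t=L-n$. The circuit for $\Psi$ has at most $n^2S$ nonlinear gates. After its affine gates are merged, it has one of finitely many shapes, each with finitely many real weights. The possible sets $X$ therefore belong to one definable family $\mathcal X$, independent of $t$ and of the network. They have dimension at most $d<\kappa$.

By Theorem 4.6(1), we can choose $\varepsilon_0>0$ and $L_0\ge n$ so that the right side of (7) is at most $1/2$ for $\varepsilon=\varepsilon_0$ and $L\ge L_0$. For some $i$, the error on $uv_i$ then exceeds $\varepsilon_0$ for at least a fraction $1/(2n)$ of the prefixes $u$. These strings form at least a fraction $1/(2nk^n)$ of $\Sigma^{t+|v_i|}$.

**Smooth networks.** Choose an integer $q>\kappa/\alpha$ and suppose that such a simulator exists. Now $\Psi$ is $C^q$ and independent of $t$. Let $J$ be a closed cube containing all reachable states. The compact set $\Psi(J)$ contains the first $\kappa$ coordinates of every $y_u$, and hence of every point of $K$.

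Divide $J$ into $O(\rho^{-d})$ cubes of side at most $\rho$. On each, $\Psi$ is within $O(\rho^q)$ of a Taylor polynomial of degree less than $q$. The images of all polynomial maps $\mathbb R^d\to\mathbb R^\kappa$ of degree less than $q$ form one definable family. Theorem 4.6(1) gives
$$1=\mu_\kappa(\Psi(J))=O(\rho^{\,q\alpha-d}),$$
with a constant independent of $\rho$. This is false as $\rho\to0$. ∎

### A.8 Proof of Theorem 5.2: Cost of a Missing Coordinate

For the lower bounds we may assume $L\ge n$, since otherwise $\lambda$ is bounded. Put $t=L-n$ and define $\Psi$ as in Appendix A.7. Every prefix is good.

**Images of rational maps.** Consider a rational map $\mathbb R^d\to\mathbb R^\kappa$ whose numerators and common denominator have degree at most $\Delta\ge1$. Substitute it into a polynomial of degree at most $D$ and clear the denominator. This is a linear map from a space of dimension at least $D^\kappa/\kappa!$ into one of dimension at most $(2D\Delta)^{\kappa-1}$. It has a nonzero kernel when $D>\kappa!(2\Delta)^{\kappa-1}$. So the image of the rational map lies in a hypersurface of degree at most $C\Delta^{\kappa-1}$.

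Now suppose that $\Psi$ is within $2^{-\lambda}$, on all states reached at position $t$, of a map with at most $\Delta$ such rational pieces. Multiplying the equations of the pieces gives a hypersurface of degree at most $C\Delta^\kappa$. The argument for (7) and Theorem 4.6(2) give
$$1\le C\Delta^C\big(\varepsilon+2^{-\lambda}+\theta^{L-n}\big)^\alpha,$$
and hence
$$\log\Delta\ge c\lambda-C. \tag{8}$$

**Algebraic gates.** The circuit for $\Psi$ has $s\le n^2S$ nonlinear gates, and its thresholds have at most $2^s$ joint outcomes. Fix an outcome and keep all values over a common denominator. Each product or quotient at most doubles the degree. We may therefore take $\Delta=2^s$, and (8) gives $1+S\ge c\lambda$.

**Sigmoid networks.** We may assume $S\le\lambda$. For $0<\eta<1$, put $b=\lceil\ln(4/\eta)\rceil$. Replace the sigmoid by $0$ below $-b$ and by $1$ above $b$. On $[-b,b]$, replace it by $1/(1+\tau(z))$, where $\tau$ is the Taylor polynomial of $\exp(-z)$ of degree $10b$. This changes the sigmoid by at most $\eta$ everywhere.

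Compare the two computations from a reached state. While the accumulated error $E$ is at most one, each gate or state update increases it to at most $((n+S)B)^C(E+\eta)$. Each of the $\kappa$ outputs requires at most $n(S+1)$ such steps. We can thus keep all errors below $2^{-\lambda}$ with
$$b\le C\big(\lambda+(S+1)\log((n+S)B)\big)\le(\lambda+\log B)^{C}.$$
The modified map has at most $3^s$ rational pieces, each of degree at most $(10b+1)^s$. By (8),
$$S\log(\lambda+\log B)\ge c\lambda-C,$$
which gives the claim.

**Upper bound.** Let $\ell=\min\{L,\lceil\log(1/\varepsilon)/\log(1/\theta)\rceil\}=O(\lambda)$. Store the last $\ell$ letters as an $\ell$-digit integer in base $k+1$, with $0$ for a blank. An update finds the leading digit with $k$ thresholds, removes it and appends the new letter.

The readout extracts all digits with $k\ell$ thresholds. It then runs the PFA from $\pi_0$ on the stored letters, using $O(kn\ell)$ products to select the matrices. The result is exact for strings of length at most $\ell$. On longer strings of length at most $L$, the error is at most $\theta^\ell\le\varepsilon$.

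This network has width one and size $O(\lambda)$. Its thresholds act on integers, so each can be replaced by two ReLUs. All weights and values are $2^{O(\lambda)}$. ∎

### A.9 Proof of Proposition 6.1: Width-One Simulators

Identify $\Sigma$ with $\{1,\dots,k\}$, and write $h(u)$ for the state after $u$.

**Bounded states.** Put $b=2k+2$. Start at $h=0$ and update by $h\mapsto(h+2a)/b$. All states lie in $[0,1)$. If distinct strings $u,u'$ have a longest common suffix of length $\ell$, then
$$|h(u)-h(u')|\ge b^{-\ell-1},\qquad|P_{\mathcal A}(u)-P_{\mathcal A}(u')|\le\theta^\ell .$$
Thus $h(u)\mapsto P_{\mathcal A}(u)$ is well defined and satisfies the inequality of Remark 3.7(3) with $s=\log(1/\theta)/\log b>q$. It extends by continuity to the closure of the reachable states, and then to a $C^q$ function on $\mathbb R$.

**Unbounded states.** Start at $h=0$ and update by $h\mapsto(k+1)h+a$. Distinct strings receive distinct integers. By the classical interpolation theorem for entire functions, some entire function takes the value $P_{\mathcal A}(u)$ at each $h(u)$. Its real part on $\mathbb R$ is the required readout. ∎
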